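\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\tr{\mathop{\rm tr}}
\def\st{\text{\rm s.\,t.\ }}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Phase Transition and Robustness of the Semidefinite Relaxation of Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust variants of the support vector machine (SVM) attach an outlier indicator to each sample and discard a
fraction $\mu$ of the data. The robust outlier detection (ROD) algorithm replaces this non-convex problem with a
semidefinite relaxation. The largest relaxed indicator has been reported to undergo a phase transition when $\mu$
passes the true outlier ratio $\mu_0$. In this paper, we ask whether the relaxation really finds $\mu_0$, and
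whether its classifier is still robust. We derive a formula for the relaxed indicators and a necessary and
sufficient condition for them to be binary. For Gaussian classes with flipped labels, we obtain sharp thresholds
for recovering the outliers, and we determine when the transition is located at $\mu_0$. For a fixed Gaussian
population, the transition moves to $\mu=1$ as the sample grows, whatever $\mu_0$ is. We then show that, on data
with margin $\gamma$, the worst-case error of the relaxation with the best regularization parameter is of order
$\min\{1,\mu_0/\gamma+\mu/\gamma^2\}$. With the prescribed choice $\mu=\mu_0$, the relaxation thus tolerates an
outlier ratio of order $\gamma^2$. The standard SVM tolerates order $\gamma$, and the non-convex problem tolerates
a constant.
\end{abstract}

\section{Introduction}
The hinge loss of the support vector machine (SVM)~\cite{CV95} is unbounded, so a few mislabeled samples can
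dominate the training objective. A common remedy is to give each sample an indicator $\eta_i$ and to let the
learner switch off a fraction $\mu$ of the losses. The robust outlier detection (ROD) algorithm of Xu, Crammer and
Schuurmans~\cite{XCS06} and the robust $(\nu,\mu)$-SVM of Kanamori, Fujiwara and Takeda~\cite{KFT14} are both of
this type. Training an SVM with discarded samples is NP-hard in general~\cite{DYH20}. For this reason, ROD solves a
semidefinite relaxation, in which the indicators may be fractional.

The user has to choose $\mu$. Xu et al.\ observed that $\max_i\eta_i$ stays at one for small $\mu$ and then starts
to decrease, and that this second order phase transition took place at the true outlier ratio $\mu_0$. Kanamori et
al.~\cite[Section~5]{KFT14} proposed a heuristic explanation. In their picture, a gap separates the margins of the
outliers from the other margins. The indicators are binary for $\mu<\mu_0$, and ties among the margins make them
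fractional for $\mu>\mu_0$. We know of no theorem on this phenomenon. Moreover, the breakdown analysis
in~\cite{KFT14} concerns the non-convex problem and does not cover its relaxation.

In this paper, we ask how much of outlier removal survives the relaxation. Our answer has three parts.
\begin{enumerate}
\item We express the relaxed indicators in closed form and characterize when they are binary. A gap in the margins
  is necessary but not sufficient. For example, there must also be at least as many support vectors as discarded
  samples with margin at most $-1$.
\item For Gaussian classes with flipped labels, we determine when the transition is at $\mu_0$. It is there if the
  margins are sufficiently concentrated, and it is not there otherwise. The indicators are fractional on both
  sides of $\mu_0$.
\item On data with margin $\gamma$, we determine the worst-case error of the relaxation up to a constant factor.
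  No choice of the parameters improves on the order attained by the standard SVM. The choice $\mu=\mu_0$ is worse
  than the standard SVM by a factor of order $1/\gamma$.
\end{enumerate}

Several earlier studies are close to ours. Yu et al.~\cite{YYXWS10,YAS12} relaxed clipped losses and proved
approximation and bounded-response guarantees. Cepeda, G\'omez and Han~\cite{CGH24} and Choi et al.~\cite{CCGH25}
convexified the SVM with the 0-1 loss by lifting the weight vector to its second moment matrix. Our primal
representation uses the same kind of variables, and its zero-loss branch corresponds to their rank-one
convexification. Suzumura et al.~\cite{SOSKT15} showed that no sample lies on the clipping threshold at a local
optimum of a non-convex robust SVM. Proving exactness by a dual certificate is a standard method; see
\cite{ABH16,CY21} for clustering and \cite{PFV22} for truncated least squares. The rate $\mu_0/\gamma$ is known for
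the hinge loss, and it cannot be improved by other convex margin losses~\cite{LS11,BLSS12}. Those lower bounds do
not apply to ROD, whose loss is bounded and is not convex in the margin.

Section~\ref{sec:rod} recalls ROD. Section~\ref{sec:primal} gives the primal representation and the condition for
exactness. Section~\ref{sec:transition} treats the phase transition, and Section~\ref{sec:robust} treats the
worst-case error. Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

We write $[m]=\{1,\ldots,m\}$ and $[z]_+=\max\{z,0\}$. The entrywise product of matrices is $\circ$, and
$a\otimes a$ is the operator $f\mapsto\ip{f}{a}a$. The relation $A\preceq B$ means that $B-A$ is positive
semidefinite.

\section{Brief Review of Robust Outlier Detection}
\label{sec:rod}
Let $(x_i,y_i)$, $i\in[m]$, be samples with labels $y_i\in\{+1,-1\}$, and let $k$ be a kernel with
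$k(x_i,x_i)>0$. Put $a_i=y_ik(\cdot,x_i)$ and $G_{ij}=\ip{a_i}{a_j}$. Let $\Hc$ be the span of the $a_i$ in the
reproducing kernel Hilbert space. For $f\in\Hc$, the margin of the $i$th sample is $z_i=y_if(x_i)=\ip{f}{a_i}$,
and we put $\ell_i=1-z_i$. We do not use a separate bias term; a regularized bias is obtained by adding a constant
to $k$.

For $\lambda>0$ and $\mu\in[0,1]$, the non-convex problem behind ROD is
\begin{align}
\label{eqn:rod}
\min_{f\in\Hc,\ \eta\in[0,1]^m}\ \frac{\lambda}{2}\|f\|^2+\sum_{i=1}^m\eta_i[\ell_i]_+
\quad\st\ \sum_{i=1}^m(1-\eta_i)\le\mu m.
\end{align}
If $\mu m$ is an integer, $\eta$ can be taken to be binary. For binary $\eta$, the dual of the minimization over
$f$ is linear in $\eta$ and $M=\eta\eta^T$. Relaxing the relation between $M$ and $\eta$ gives
\begin{align}
\label{eqn:sdp}
\begin{array}{l}
\displaystyle V(\mu)=\min_{\eta,M}\ \max_{\alpha\in[0,1]^m}\
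\alpha^T\eta-\frac{1}{2\lambda}\alpha^T(G\circ M)\alpha\\
\displaystyle\qquad\quad\st\ M\succeq\eta\eta^T,\quad \mathrm{diag}(M)=\eta,\quad\sum_{i=1}^m(1-\eta_i)\le\mu m.
\end{array}
\end{align}
We call \eqref{eqn:sdp} the relaxation. Its classifier is $f=\lambda^{-1}\sum_i\alpha_i\eta_ia_i$, where
$(\eta,M)$ is optimal and $\alpha$ attains the inner maximum. For $\mu=0$, it is the standard SVM.

\section{Structure of the Relaxation}
\label{sec:primal}
\subsection{Primal Problem and Its Interpretation}
For an operator $A\succeq0$ on $\Hc$ and $\eta\in[0,1]^m$, define
\begin{align*}
\sigma_i=\sqrt{\ip{a_i}{Aa_i}},\qquad\kappa_i=\sqrt{\eta_i(1-\eta_i)},\qquad q_i=\eta_i\ell_i-\sigma_i\kappa_i.
\end{align*}

\begin{lemma}
\label{lem:primal}
The value $V(\mu)$ is the minimum of
\begin{align}
\label{eqn:primal}
J(f,A,\eta)=\frac{\lambda}{2}\big(\|f\|^2+\tr A\big)+\sum_{i=1}^m[q_i]_+
\end{align}
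over $f\in\Hc$, $A\succeq0$ and $\eta\in[0,1]^m$ with $\sum_i(1-\eta_i)\le\mu m$. The two problems have the same
optimal pairs $(f,\eta)$.
\end{lemma}

From now on, a \emph{solution} means a minimizer of \eqref{eqn:primal}. Setting $A=0$ recovers \eqref{eqn:rod}.
One may think of a random classifier with mean $f$ and covariance $A$. Its margin on the $i$th sample has standard
deviation $\sigma_i$, and the relaxation allows this margin to be perfectly correlated with a random binary
indicator of mean $\eta_i$, for all $i$ at once.

For $\alpha\in[0,1]^m$ and $\tau\ge0$, let
\begin{align*}
\Lc(f,A,\eta)=\frac{\lambda}{2}\big(\|f\|^2+\tr A\big)+\sum_{i=1}^m\big\{\alpha_iq_i+\tau(1-\eta_i)\big\}.
\end{align*}

\begin{lemma}
\label{lem:kkt}
Let $0<\mu<1$. A feasible $(f,A,\eta)$ is a solution if and only if there are multipliers $\alpha\in[0,1]^m$ and
$\tau>0$ such that
\begin{enumerate}
\item[\rm(a)] $(f,A,\eta)$ minimizes $\Lc$ over all $f\in\Hc$, $A\succeq0$ and $\eta\in[0,1]^m$;
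\item[\rm(b)] $\alpha_iq_i=[q_i]_+$ for all $i$, and $\sum_i(1-\eta_i)=\mu m$.
\end{enumerate}
In this case, $\lambda f=\sum_i\alpha_i\eta_ia_i$ and
\begin{align}
\label{eqn:subgrad}
V(\mu')\ge V(\mu)-\tau m(\mu'-\mu)\qquad\text{for all }\mu'\in[0,1].
\end{align}
\end{lemma}

The multiplier $\tau$ is the price of discarding one sample. Together with $\ell_i$ and $\sigma_i$, it determines
the fractional indicators.

\begin{theorem}
\label{thm:eta}
Let $0<\mu<1$, and let $(f,A,\eta)$ be a solution with multipliers $(\alpha,\tau)$.
\begin{enumerate}
\item[\rm(i)] If $\ell_i\le0$, then $\eta_i=1$ and $\alpha_i\sigma_i=0$.
\item[\rm(ii)] If $\ell_i>0$ and $\sigma_i>0$, then $\alpha_i=\min\{1,\,2\tau\ell_i/(\ell_i^2+\sigma_i^2)\}$ and
\begin{align}
\label{eqn:eta}
\eta_i=\max\left\{\frac{\sigma_i^2}{\sigma_i^2+\ell_i^2},\ \
\frac12\bigg(1+\frac{\tau-\ell_i}{\sqrt{(\tau-\ell_i)^2+\sigma_i^2}}\bigg)\right\}\in(0,1).
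\end{align}
When $\alpha_i<1$, the maximum is attained by the first term.
\item[\rm(iii)] If $\ell_i>0$ and $\sigma_i=0$, then $\eta_i\in\{0,1\}$, and $\eta_i=1$ implies $\ell_i\le\tau$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:primal}. The first term in \eqref{eqn:eta} is Cantelli's bound on the
probability that the random margin reaches one. The theorem shows that fractional values do not require ties. As
soon as $A\neq0$, every sample with margin below one and $Aa_i\ne0$ has a fractional indicator. It also shows that
$\max_i\eta_i$ can equal one for two unrelated reasons: $A$ may annihilate a retained sample, or a single sample
may have margin at least one.

\subsection{Condition for Exactness}
Let $S\subset[m]$ have size $\mu m$, and let $\eta^S$ be the binary vector that vanishes exactly on $S$. Let $f_S$
be the standard SVM trained on the samples outside $S$. Its dual solutions are the vectors $(\alpha_i)_{i\notin S}$
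with entries in $[0,1]$ such that $\lambda f_S=\sum_{i\notin S}\alpha_ia_i$ and $\alpha_i\ell_i=[\ell_i]_+$. For
$\ell>\tau>0$, put
\begin{align*}
\psi_\tau(\ell)=\begin{cases}1/(\ell-\tau),&\ell\le2\tau,\\ 4\tau/\ell^2,&\ell\ge2\tau.\end{cases}
\end{align*}
Note that $4\tau/\ell^2\le\psi_\tau(\ell)\le1/(\ell-\tau)$.

\begin{theorem}
\label{thm:exact}
Let $0<\mu<1$, and compute $\ell_i$ from $f_S$. The indicator $\eta^S$ is optimal for the relaxation if and only
if there are a dual solution $\alpha$ and a number $\tau$ such that
\begin{gather}
\label{eqn:gap}
\max_{i\notin S}[\ell_i]_+<\tau<\min_{i\in S}\ell_i,\\
\label{eqn:spec}
\sum_{i\notin S}\frac{\alpha_i^2}{\tau-\ell_i}\,a_i\otimes a_i+\sum_{i\in S}\psi_\tau(\ell_i)\,a_i\otimes a_i
\ \preceq\ 2\lambda I.
\end{gather}
Any such $\tau$ satisfies \eqref{eqn:subgrad}. If \eqref{eqn:spec} is strict, there is a constant $C$ such that,
for every $\mu'\ge\mu$, each optimal indicator $\eta'$ for $\mu'$ satisfies $\|\eta'-\eta^S\|_1\le C(\mu'-\mu)$.
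In particular, $\eta^S$ is then the only optimal indicator for $\mu$.
\end{theorem}

\begin{corollary}
\label{cor:sv}
If $\eta^S$ is optimal, then for the dual solution in Theorem~\ref{thm:exact},
\begin{align*}
|\{i\notin S:\alpha_i>0\}|\ \ge\ \sum_{i\in S}\frac{4z_i^2}{(1-z_i)^2}.
\end{align*}
\end{corollary}

The proofs are in Appendix~\ref{app:exact}. Condition \eqref{eqn:spec} quantifies the gap that appears in the
heuristic of~\cite{KFT14}: samples near the threshold $\tau$ are charged the reciprocal of their distance from it.
In Corollary~\ref{cor:sv}, each discarded sample with $z_i\le-1$ contributes at least one. Thus, exactness calls
for many support vectors when there are many outliers. The breakdown condition of~\cite{KFT14} points the other
way, since it bounds the ratio of support vectors from above.

\section{Phase Transition of the Outlier Indicator}
\label{sec:transition}
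We consider the linear kernel on $\Rbb^d$ with a fixed $d\ge2$. The classes are $N(\pm R_me,I)$ for a unit vector
$e$. The labels of the samples in a set $S_0$ are flipped, where $|S_0|=\mu_0m$ and $\mu_0\in(0,1/2)$ is a fixed
rational number. Hence,
\begin{align*}
a_i=\varepsilon_iR_me+g_i,\qquad g_i\sim N(0,I)\ \text{independent},
\end{align*}
where $\varepsilon_i=-1$ on $S_0$ and $\varepsilon_i=+1$ elsewhere. As $m\to\infty$, we assume that
\begin{align*}
R_m\to R\in(0,\infty],\qquad\frac{\sqrt{2\log m}}{R_m}\to\delta\in[0,\infty],\qquad
\frac{\lambda}{mR_m^2}\to\Lambda\in(0,\infty).
\end{align*}
The number $\delta$ compares the extreme noise with the class mean. A fixed population has $R<\infty$ and
$\delta=\infty$. We abbreviate ``with probability tending to one'' to w.h.p. The value of $\mu$ is fixed as
$m\to\infty$, and the statements apply to every solution.

We first determine when the indicators are binary.

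\begin{theorem}
\label{thm:recovery}
\begin{enumerate}
\item[\rm(i)] Let $R=\infty$ and $\mu=\mu_0$. If $\delta<1$ and $\Lambda>\mu_0$, then w.h.p.\ $\eta^{S_0}$ is the
  only optimal indicator. If $\delta>1$ or $\Lambda<\mu_0$, then w.h.p.\ it is not optimal.
\item[\rm(ii)] Let $R=\infty$ and $\mu\in(0,1)\setminus\{\mu_0\}$. There is a $c>0$ such that the fraction of
  indices with $\eta_i\notin[c,1-c]$ tends to zero in probability.
\item[\rm(iii)] Let $R<\infty$ and $\mu\in(0,1)$. Then w.h.p.\ no optimal indicator is binary.
\end{enumerate}
\end{theorem}

The threshold $\delta=1$ is where the two groups start to overlap along the true direction $e$. The second
threshold is created by the relaxation. When $R=\infty$, the SVM on the unflipped samples has a ratio of support
vectors tending to $\min\{\Lambda,1-\mu_0\}$. Thus, $\Lambda>\mu_0$ says that the support vectors outnumber the
outliers, and Corollary~\ref{cor:sv} is sharp. Part (ii) shows that the indicators are binary at most at the
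single value $\mu_0$, rather than on the interval below it.

Next, we consider the statistic used in~\cite{XCS06}, namely $\eta_{\max}(\mu)=\max_i\eta_i$.

\begin{theorem}
\label{thm:transition}
\begin{enumerate}
\item[\rm(i)] Suppose that $\delta=0$ or $\Lambda\ge(1-\mu_0)(1+\delta)$. Then $\eta_{\max}(\mu_0)\to1$ in
  probability, and for each $\mu\in(\mu_0,1)$ there is a $c>0$ such that $\eta_{\max}(\mu)\le1-c$ w.h.p.
  If $\delta=0$, there is also a constant $C$ such that, for all $\mu>\mu_0$ sufficiently close to $\mu_0$,
  \begin{align*}
  1-C(\mu-\mu_0)-o_p(1)\ \le\ \eta_{\max}(\mu)\ \le\ 1-\frac{\mu-\mu_0}{1-\mu_0}+o_p(1).
  \end{align*}
\item[\rm(ii)] Suppose that $0<\delta<\infty$ and $\Lambda<(1-\mu_0)(1+\delta)$. Then there is an open interval
  containing $\mu_0$ such that $\eta_{\max}(\mu)=1$ w.h.p.\ for each $\mu$ in the interval.
\item[\rm(iii)] Suppose that $\delta=\infty$. Then $\eta_{\max}(\mu)=1$ w.h.p.\ for each $\mu\in(0,1)$.
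\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:gauss}. Let $\mu_c$ be the supremum of those $\mu$ for which
$\eta_{\max}(\mu)\to1$ in probability. The three cases cover all parameters, and they give
\begin{align*}
\mu_c=\mu_0\quad\Longleftrightarrow\quad\delta=0\ \text{ or }\ \Lambda\ge(1-\mu_0)(1+\delta).
\end{align*}
For $\delta=0$, the largest indicator leaves one continuously and at a linear rate. This is the reported second
order transition. In cases (ii) and (iii), well-classified samples with large margins keep $\eta_{\max}$ at one.
For example, if $0<\delta<1$ and $\mu_0<\Lambda<1-\mu_0$, the relaxation identifies every outlier at $\mu=\mu_0$,
and yet $\eta_{\max}$ does not move there. For a fixed population, $\mu_c=1$ regardless of $\mu_0$.

\section{Robustness of the Relaxation}
\label{sec:robust}
Every solution satisfies $\lambda\|f\|^2\le2m$, so boundedness of $f$ is not an informative criterion here. We use
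the classification error instead. Let $\mathcal{D}(\gamma,\mu_0)$ be the family of datasets of size $m$ with
$k(x_i,x_i)\le1$ that have the following property. Apart from at most $\mu_0m$ outliers, all samples satisfy
$\ip{u}{a_i}\ge\gamma$ for a common $u$ with $\|u\|\le1$. Let $\mathrm{err}(f)$ be the number of non-outliers with
$z_i\le0$, divided by $m$.

For the non-convex problem \eqref{eqn:rod} with $\mu\ge\mu_0$, comparison with $u/\gamma$ bounds the optimal value
by $\lambda/(2\gamma^2)$. Each sample with $z_i\le0$ costs at least $\eta_i$. Hence,
$\mathrm{err}(f)\le\mu+\lambda/(2\gamma^2m)$, and the dependence on $\gamma$ disappears as $\lambda\to0$. The
relaxation behaves differently.

\begin{theorem}
\label{thm:error}
Let $0<\gamma\le1/16$ and $\mu,\mu_0\in[0,1/2]$, and let $\mu_0m$ be an even integer. Suppose that
$\rho=\mu_0/\gamma+\mu/\gamma^2$ is positive.
\begin{enumerate}
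\item[\rm(i)] If $\lambda=2\gamma^2\rho m$, then for every dataset in $\mathcal{D}(\gamma,\mu_0)$, every solution
  satisfies $\mathrm{err}(f)\le11\rho$.
\item[\rm(ii)] There is a dataset in $\mathcal{D}(\gamma,\mu_0)$ such that, for every $\lambda>0$ and every
  trimming ratio in $[0,1)$, every solution satisfies
  \begin{align*}
  \mathrm{err}(f)\ge\min\Big\{\frac{\mu_0}{16\gamma},\,\frac14\Big\}-\frac1m.
  \end{align*}
\item[\rm(iii)] There is a dataset in $\mathcal{D}(\gamma,0)$ such that, for the given $\mu$ and every
  $\lambda>0$, every solution satisfies
  \begin{align*}
  \mathrm{err}(f)\ge\frac{1}{500}\min\Big\{\frac{\mu}{\gamma^2},\,1\Big\}-\frac1m.
  \end{align*}
\end{enumerate}
The datasets in {\rm(ii)} and {\rm(iii)} use the linear kernel in dimension at most three.
\end{theorem}

The proof is in Appendix~\ref{app:error}. Up to the term $1/m$, the worst-case error therefore lies between
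$\min\{1,\rho\}/1000$ and $11\min\{1,\rho\}$. The lower bounds hold even if $\lambda$ is chosen after seeing the
data. For small $\mu_0$ and the best $\lambda$, the three methods compare as follows.
\begin{description}
\item[Non-convex problem with $\mu=\mu_0$:] the error is $O(\mu_0)$.
\item[Standard SVM:] the worst-case error is of order $\min\{1,\mu_0/\gamma\}$.
\item[Relaxation with $\mu=\mu_0$:] the worst-case error is of order $\min\{1,\mu_0/\gamma^2\}$.
\end{description}
The reason for the last line can be seen in \eqref{eqn:eta}. A standard deviation $\sigma_i$ of order $\mu^{-1/2}$
makes a loss of order one vanish while using only $O(\mu)$ of the trimming budget. In low dimension, one operator
with trace $O(1/\mu)$ can do this for all samples. When $\mu\gg\gamma^2$, that is cheaper than the squared norm
$1/\gamma^2$ of the correct classifier.

\section{Concluding Remarks}
\label{sec:conclusion}
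We characterized the solutions of the semidefinite relaxation used in ROD. Its phase transition locates the outlier
ratio when the margins are concentrated, but not for a fixed Gaussian population. In the worst case, the
relaxation gains nothing from trimming, and trimming at the true outlier ratio makes it less robust than the
standard SVM.

Several questions remain. Theorem~\ref{thm:recovery} does not decide the boundary cases $\delta=1$ and
$\Lambda=\mu_0$, and our Gaussian analysis keeps the dimension fixed. Theorem~\ref{thm:error} concerns the
classifier of the relaxation itself. It does not cover procedures that round $\eta$ and train again, or
relaxations with additional constraints on pairs of samples, such as those in~\cite{CCGH25}. It would be
interesting to know whether any of them improves on the rate $\mu_0/\gamma$.

\appendix

\section{Derivation of the Primal Problem}
\label{app:primal}

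\begin{proof}[Proof of Lemma~\ref{lem:primal}]
The conditions $M\succeq\eta\eta^T$ and $\mathrm{diag}(M)=\eta$ define a compact convex set $\mathcal{C}$. A pair
belongs to $\mathcal{C}$ if and only if $\eta\in[0,1]^m$ and $M$ is the Gram matrix of vectors
$v_i=(\eta_i,\kappa_i\xi_i)\in\Rbb^{1+m}$ with unit vectors $\xi_i\in\Rbb^m$. Write an element of
$\Hc\otimes\Rbb^{1+m}$ as $W=(f,B)$, where $B:\Rbb^m\to\Hc$ is linear. Then
\begin{align*}
\|W\|^2=\|f\|^2+\tr BB^*,\qquad \ip{W}{a_i\otimes v_i}=\eta_iz_i+\kappa_i\ip{B^*a_i}{\xi_i}.
\end{align*}
Since $\alpha^T(G\circ M)\alpha=\|\sum_i\alpha_ia_i\otimes v_i\|^2$, we have
\begin{align}
\label{eqn:conj}
\alpha^T\eta-\frac{1}{2\lambda}\alpha^T(G\circ M)\alpha
=\min_W\Big\{\frac\lambda2\|W\|^2+\sum_i\alpha_i\big(\eta_i-\ip{W}{a_i\otimes v_i}\big)\Big\}.
\end{align}
By the minimax theorem, the inner maximum in \eqref{eqn:sdp} equals
\begin{align}
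\label{eqn:lifted}
\min_W\Big\{\frac\lambda2\|W\|^2+\sum_i\big[\eta_i\ell_i-\kappa_i\ip{B^*a_i}{\xi_i}\big]_+\Big\}.
\end{align}
The unique minimizer is $W=\lambda^{-1}\sum_i\alpha_ia_i\otimes v_i$ for any maximizer $\alpha$. Its first
component is the classifier of the relaxation.

For fixed $W$, the best choice of $\xi_i$ gives $\ip{B^*a_i}{\xi_i}=\|B^*a_i\|=\sigma_i$ with $A=BB^*$. Every
$A\succeq0$ has this form because $\dim\Hc\le m$. Thus, both \eqref{eqn:sdp} and \eqref{eqn:primal} are partial
minimizations of the expression in \eqref{eqn:lifted} over $(W,\eta,\xi)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Minimizing \eqref{eqn:conj} over the $\xi_i$ in the same way gives
\begin{align*}
\min\Lc=\min_{(\eta,M)\in\mathcal{C}}\Big\{\alpha^T\eta-\frac{1}{2\lambda}\alpha^T(G\circ M)\alpha
+\tau\sum_i(1-\eta_i)\Big\}.
\end{align*}
The objective of \eqref{eqn:sdp} is linear in $(\eta,M)$ and concave in $\alpha$. The vector of ones satisfies the
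budget constraint strictly. The minimax theorem and Lagrange duality therefore give $\alpha\in[0,1]^m$ and
$\tau\ge0$ with $V(\mu)=\min\Lc-\tau\mu m$.

We have $V(\mu)>0$, because $J=0$ forces $f=0$, $A=0$ and $\eta=0$. If $\tau=0$, then
$V(\mu)\le\Lc(0,0,0)=0$. Hence, $\tau>0$.

For any $\alpha\in[0,1]^m$ and $\tau>0$, every feasible point satisfies $J\ge\Lc-\tau\mu m$, with equality if and
only if (b) holds. This proves the equivalence. The same inequality for $\mu'$ gives \eqref{eqn:subgrad}, and
differentiating $\Lc$ in $f$ gives $\lambda f=\sum_i\alpha_i\eta_ia_i$.
\end{proof}

We will use the following elementary fact. For $p\ge0$ and $b\in\Rbb$,
\begin{align}
\label{eqn:circle}
\min_{\eta\in[0,1]}\big\{b\eta-p\sqrt{\eta(1-\eta)}\big\}=\frac{b-\sqrt{b^2+p^2}}{2},
\end{align}
and unless $b=p=0$, the only minimizer is $\frac12(1-b/\sqrt{b^2+p^2})$.

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
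By Lemma~\ref{lem:kkt}(a), $\eta_i$ minimizes \eqref{eqn:circle} with $b=\alpha_i\ell_i-\tau$ and
$p=\alpha_i\sigma_i$. We drop the index $i$.

(i) If $\alpha\sigma>0$, then $0<\eta<1$ and $q<0$. Condition (b) gives $\alpha=0$, a contradiction. Hence $p=0$
and $b<0$, so $\eta=1$.

(ii) If $\alpha=0$, then $\eta=1$ and $q=\ell>0$, which contradicts (b). So $\alpha>0$, and $\eta=\theta(\alpha)$,
where
\begin{align*}
\theta(\alpha)=\frac12\bigg(1+\frac{\tau/\alpha-\ell}{\sqrt{(\tau/\alpha-\ell)^2+\sigma^2}}\bigg)\in(0,1)
\end{align*}
is strictly decreasing on $(0,\infty)$. At $\alpha^0=2\tau\ell/(\ell^2+\sigma^2)$, it takes the value
$\eta^0=\sigma^2/(\sigma^2+\ell^2)$. The sign of $q$ is that of $\eta-\eta^0$, and hence that of
$\alpha^0-\alpha$. By (b), either $\alpha<1$ and $q=0$, or $\alpha=1$ and $q\ge0$. Thus,
$\alpha=\min\{1,\alpha^0\}$ and $\eta=\max\{\theta(\alpha^0),\theta(1)\}$.

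(iii) If $\eta>0$, then $q>0$ and $\alpha=1$. Minimality in $\eta$ then requires $\ell\le\tau$. If $0<\eta<1$,
adding $\beta\,a\otimes a$ to $A$ lowers one term of $\Lc$ by a positive multiple of $\sqrt\beta$. It raises the
trace term by $O(\beta)$ and raises no other term. This contradicts (a) for small $\beta>0$.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:sv}}
\label{app:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\eta=\eta^S$, the function $J$ is minimized only at $(f_S,0)$. Condition (b) of Lemma~\ref{lem:kkt} and
stationarity in $f$ say that $(\alpha_i)_{i\notin S}$ is a dual solution. They do not restrict $\alpha_i$ for
$i\in S$. Fix such an $\alpha$ and $\tau>0$, and put $b_i=\alpha_i\ell_i-\tau$. For $\varphi\in\Hc$, $A\succeq0$ and
$\eta'\in[0,1]^m$, put $Z=\varphi\otimes\varphi+A$ and $\Delta_i=\eta_i'-\eta_i^S$. Using
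$\lambda f_S=\sum_i\alpha_i\eta^S_ia_i$, we obtain
\begin{align}
\label{eqn:diff}
\Lc(f_S+\varphi,A,\eta')-\Lc(f_S,0,\eta^S)
=\frac\lambda2\tr Z+\sum_i\big\{b_i\Delta_i-\alpha_i\big(\Delta_i\ip{\varphi}{a_i}+\sigma_i\kappa_i'\big)\big\}.
\end{align}
We claim that \eqref{eqn:diff} is always non-negative if and only if
\begin{align}
\label{eqn:cert}
b_i<0\ \ (i\notin S),\qquad b_i>0\ \ (i\in S),\qquad
Q:=\sum_i\frac{\alpha_i^2}{|b_i|}\,a_i\otimes a_i\preceq2\lambda I.
\end{align}

Suppose that \eqref{eqn:diff} is non-negative. Taking $Z=0$ gives the sign conditions in their weak form. Next,
take $\varphi=0$ and $A=\beta\,v\otimes v$ for a unit vector $v$, and optimize $\eta'$ by \eqref{eqn:circle}. This
gives
\begin{align*}
\lambda\beta\ \ge\ \sum_i\Big(\sqrt{b_i^2+\beta\alpha_i^2\ip{v}{a_i}^2}-|b_i|\Big)\qquad\text{for all }\beta>0.
\end{align*}
If $b_i=0$, then $\alpha_i>0$, and the inequality fails for $v=a_i/\|a_i\|$ and small $\beta$. So all $b_i$ are
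non-zero. Dividing by $\beta$ and letting $\beta\to0$ gives $Q\preceq2\lambda I$.

Conversely, assume \eqref{eqn:cert}. Then $b_i\Delta_i=|b_i||\Delta_i|$, and
$\Delta_i^2+\kappa_i'^2=|\Delta_i|$ because $\eta_i^S$ is binary. For $0\le\beta<1$, the Cauchy--Schwarz and
arithmetic--geometric mean inequalities give
\begin{align*}
\alpha_i\big(\Delta_i\ip{\varphi}{a_i}+\sigma_i\kappa_i'\big)
\le\alpha_i\sqrt{|\Delta_i|\ip{a_i}{Za_i}}
\le(1-\beta)|b_i||\Delta_i|+\frac{\alpha_i^2\ip{a_i}{Za_i}}{4(1-\beta)|b_i|}.
\end{align*}
Hence, \eqref{eqn:diff} is at least
\begin{align}
\label{eqn:sharp}
\beta\sum_i|b_i||\Delta_i|+\frac14\tr\Big[\Big(2\lambda I-\frac{Q}{1-\beta}\Big)Z\Big].
\end{align}
The case $\beta=0$ proves the claim.

For $i\notin S$, we have $|b_i|=\tau-[\ell_i]_+$, and $\alpha_i=0$ when $\ell_i<0$. For $i\in S$, we need
$\tau/\ell_i<\alpha_i\le1$ with $\ell_i>\tau$. On this range, the minimum of $\alpha_i^2/(\alpha_i\ell_i-\tau)$ is
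$\psi_\tau(\ell_i)$, attained at $\alpha_i=\min\{1,2\tau/\ell_i\}$. Thus, \eqref{eqn:cert} can be satisfied if and
only if \eqref{eqn:gap} and \eqref{eqn:spec} hold. In that case $\tau$ is a multiplier, so \eqref{eqn:subgrad}
holds.

If \eqref{eqn:spec} is strict, a small $\beta>0$ in \eqref{eqn:sharp} bounds \eqref{eqn:diff} below by
$c\|\eta'-\eta^S\|_1$ with $c>0$. For a solution at $\mu'\ge\mu$, the inequality $J\ge\Lc-\tau\mu'm$ then yields
\begin{align*}
V(\mu)\ge V(\mu')\ge V(\mu)-\tau m(\mu'-\mu)+c\|\eta'-\eta^S\|_1.
\end{align*}
This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sv}]
Evaluate \eqref{eqn:spec} at $f_S$. Since $\lambda\|f_S\|^2=\sum_{i\notin S}\alpha_iz_i$, we get
\begin{align*}
\sum_{i\in S}\frac{4\tau z_i^2}{\ell_i^2}\le\sum_{i\in S}\psi_\tau(\ell_i)z_i^2
\le\sum_{i\notin S}\Big(2\alpha_iz_i-\frac{\alpha_i^2z_i^2}{\tau-\ell_i}\Big).
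\end{align*}
A term on the right vanishes if $\alpha_i=0$. Otherwise $\ell_i\ge0$, and the term is at most
$\tau-\ell_i\le\tau$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:recovery} and~\ref{thm:transition}}
\label{app:gauss}
Dividing the $a_i$ by $R_m$ and $\lambda$ by $R_m^2$ changes neither the margins nor the indicators. We may
therefore assume that
\begin{align*}
a_i=\varepsilon_ie+g_i/R_m,\qquad\lambda/m\to\Lambda.
\end{align*}
Take the $g_i$ of the two groups $\varepsilon_i=\pm1$ from two fixed infinite i.i.d.\ sequences. Almost surely,
each group has the following standard properties.
\begin{enumerate}
\item[(G1)] The empirical law of the $g_i$ converges to $N(0,I)$, together with its second moments.
\item[(G2)] $\max_i\ip{v}{g_i}/\sqrt{2\log m}\to1$ uniformly over unit vectors $v$.
\end{enumerate}
In addition, almost surely at most $d$ of the $a_i$ lie on any affine hyperplane. We fix such a realization and
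argue deterministically. The empirical law of the $a_i$ converges to a law $P$. It has a positive continuous
density if $R<\infty$, and it equals $(1-\mu_0)\delta_e+\mu_0\delta_{-e}$ if $R=\infty$.

The case $R=\infty$ is governed by the noise-free problem
\begin{align}
\label{eqn:ideal}
\begin{array}{l}
\displaystyle V_\infty(\mu)=\min\ \frac\Lambda2(\omega^2+\sigma^2)
+(1-\mu_0)\big[\eta_+(1-\omega)-\sigma\kappa_+\big]_++\mu_0\big[\eta_-(1+\omega)-\sigma\kappa_-\big]_+\\
\displaystyle\qquad\qquad\st\ \omega\in\Rbb,\quad\sigma\ge0,\quad\eta_\pm\in[0,1],\quad
(1-\mu_0)\eta_++\mu_0\eta_-\ge1-\mu,
\end{array}
\end{align}
where $\kappa_\pm=\sqrt{\eta_\pm(1-\eta_\pm)}$. Put $\omega_0=\min\{1,(1-\mu_0)/\Lambda\}$.

\begin{lemma}
\label{lem:ideal}
\begin{enumerate}
\item[\rm(i)] For $\mu=\mu_0$, the only solution of \eqref{eqn:ideal} is
  $(\omega,\sigma,\eta_+,\eta_-)=(\omega_0,0,1,0)$. There are constants $\tau_0<1$ and $C$ such that, for
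  $\mu\ge\mu_0$, we have $V_\infty(\mu)\ge V_\infty(\mu_0)-\tau_0(\mu-\mu_0)$ and every solution satisfies
  $(1-\eta_+)+\eta_-\le C(\mu-\mu_0)$.
\item[\rm(ii)] For $\mu\in(0,1)\setminus\{\mu_0\}$, every solution satisfies $\sigma>0$ and $|\omega|<\omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m_0$ such that $\mu_0m_0$ is an integer. Consider the one-dimensional dataset with $(1-\mu_0)m_0$ points
at $+1$ and $\mu_0m_0$ points at $-1$, and take $\lambda=\Lambda m_0$. The loss $[q_i]_+$ is convex in $\eta_i$.
By Jensen's inequality, the solutions of \eqref{eqn:ideal} are the solutions of \eqref{eqn:primal} for this dataset
whose indicators are constant on each group.

(i) Let $S$ be the group at $-1$. Then $f_S=\omega_0$, and a dual solution is given by the constant
$\alpha_0=\min\{1,\Lambda/(1-\mu_0)\}$, which satisfies $\Lambda\omega_0=(1-\mu_0)\alpha_0$. The choice
$\tau=\alpha_0$ satisfies \eqref{eqn:gap}. In both cases $\Lambda\ge1-\mu_0$ and $\Lambda<1-\mu_0$, the left side
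of \eqref{eqn:spec} equals $m_0\alpha_0/\omega_0$. The right side is $2(1-\mu_0)m_0\alpha_0/\omega_0$, which is
strictly larger. The strict inequalities persist for some $\tau_0<\alpha_0\le1$, and Theorem~\ref{thm:exact} gives
the assertions.

(ii) Suppose that $\sigma=0$. By Theorem~\ref{thm:eta}, $\eta_\pm$ are binary. The budget is used exactly and
$\mu\ne\mu_0$, so $(\eta_+,\eta_-)=(0,1)$. Replace $\omega$ by $-\omega$, and retain $\mu_0m_0$ points of the group
at $+1$ instead. The objective is unchanged, so this is another binary solution. It retains one point and discards
another with the same margin, which contradicts \eqref{eqn:gap}. Hence, $\sigma>0$.

By Lemma~\ref{lem:kkt}, $\Lambda\omega=(1-\mu_0)F_+-\mu_0F_-$, where $F_\pm\in[0,1]$ are the group averages of
$\alpha_i\eta_i$. If $\omega\ge1$, Theorem~\ref{thm:eta}(i) gives $F_+=0$, which is impossible. In the same way,
$\omega\le-1$ is impossible. So $|\omega|<1$, and Theorem~\ref{thm:eta}(ii) gives $F_\pm<1$. It follows that
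$\Lambda|\omega|<1-\mu_0$.
\end{proof}

\begin{lemma}
\label{lem:limit}
Fix $\mu\in(0,1)$. For each $m$, take a solution $(f,A,\eta)$ with multiplier $\tau$.
\begin{enumerate}
\item[\rm(i)] The sequence $(f,A,\tau)$ is bounded, $\tau$ is bounded away from zero, and every limit point has
  $f\ne0$.
\item[\rm(ii)] Let $R=\infty$. Consider a subsequence along which $(f,A,\tau)$ and the two group averages of
  $\eta$ converge. Then $f\to\omega e$, $A\to\sigma^2e\otimes e$, and the averages tend to $\eta_\pm$, where
  $(\omega,\sigma,\eta_+,\eta_-)$ solves \eqref{eqn:ideal}. If $\mu>\mu_0$, the limit of $\tau$ is at most
  $\tau_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $V(\mu)\le V(0)\le m$, the pair $(f,A)$ is bounded. Moreover,
\begin{align}
\label{eqn:lower}
\frac{V(\mu)}{m}\ge\frac{\lambda}{2m}\big(\|f\|^2+\tr A\big)+\Big[1-\mu-\frac1m\sum_i(|z_i|+\sigma_i)\Big]_+.
\end{align}
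The average in the bracket is $O\big(\sqrt{\|f\|^2+\tr A}\big)$, so $V(\mu)/m$ is bounded away from zero. Taking
$\mu'=0$ and $\mu'=1$ in \eqref{eqn:subgrad} gives $V(\mu)/m\le\tau\le1/\mu$.

The feasible point $f=\beta e$, $A=0$, $\eta_i=1-\mu$ has the limiting normalized value
$(1-\mu)(1-(1-2\mu_0)\beta)+o(\beta)$ as $\beta\downarrow0$. Hence, $\limsup V(\mu)/m<1-\mu$.

Suppose that $(f,A,\tau)\to(0,A_\infty,\tau_\infty)$ along a subsequence, and put
$\sigma(a)=\sqrt{\ip{a}{A_\infty a}}$. If $\sigma(a)=0$ $P$-almost everywhere, \eqref{eqn:lower} contradicts the
last bound. By the form of $P$, it follows that $\sigma(a)>0$ $P$-almost everywhere. Theorem~\ref{thm:eta}(ii)
shows that $\alpha_i\eta_i=\Phi(\ell_i,\sigma_i,\tau)$ whenever $\ell_i,\sigma_i>0$, where
$\Phi:(0,\infty)^3\to(0,1)$ is continuous. Passing to the limit in $\lambda f=\sum_i\alpha_i\eta_ia_i$ gives
\begin{align*}
0=\int\Phi(1,\sigma(a),\tau_\infty)\ip{e}{a}\,P(da).
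\end{align*}
The factor $\Phi$ is positive and even in $a$. Since $\mu_0<1/2$, the law $P$ strictly dominates its reflection on
the half-space $\ip{e}{a}>0$. Hence the integral is positive, a contradiction.

(ii) We have $m^{-1}\sum_i\|a_i-\varepsilon_ie\|\to0$. So replacing $a_i$ by $\varepsilon_ie$ changes $J/m$ by
$o(1)$, uniformly over $\eta$ and bounded $(f,A)$. Put $\omega=\ip{f}{e}$ and $\sigma^2=\ip{e}{Ae}$. By Jensen's
inequality, $J/m$ is at least the objective of \eqref{eqn:ideal} at the group averages, plus
\begin{align*}
\frac\Lambda2\big(\|f\|^2-\omega^2+\tr A-\sigma^2\big)-o(1).
\end{align*}
Conversely, each feasible point of \eqref{eqn:ideal} gives a feasible point of \eqref{eqn:primal} with the same
limiting value. Thus $V(\mu)/m\to V_\infty(\mu)$, and the limit points are as stated.

Finally, \eqref{eqn:subgrad} with $\mu'=\mu_0$ gives
$V_\infty(\mu_0)\ge V_\infty(\mu)+(\lim\tau)(\mu-\mu_0)$. Comparison with Lemma~\ref{lem:ideal}(i) shows that
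$\lim\tau\le\tau_0$ for $\mu>\mu_0$.
\end{proof}

The solution set of \eqref{eqn:ideal} is compact, and the limiting bounds on $\tau$ do not depend on the
realization. It is therefore enough to prove the bounds below along convergent subsequences; the constants can be
chosen uniformly. We put $t_i=\ip{e}{a_i}$.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
(i) Let $f=f_{S_0}$. Its normalized objective converges locally uniformly to
$\frac\Lambda2\|f\|^2+(1-\mu_0)[1-\ip{f}{e}]_+$, so $f\to\omega_0e$. Take the inner product of
$\lambda f=\sum_{i\notin S_0}\alpha_ia_i$ with $e$. For any dual solutions, we obtain
\begin{align}
\label{eqn:mass}
\frac1m\sum_{i\notin S_0}\alpha_i\to\Lambda\omega_0=\min\{\Lambda,1-\mu_0\}.
\end{align}

Let $\delta<1$. By (G2), the $a_i$ are bounded and
$\varepsilon_iz_i\ge\omega_0(1-\delta)-o(1)$ uniformly in $i$. Thus, \eqref{eqn:gap} holds with $\tau=1$, and
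$|\ell_i-\tau|=|z_i|$ is bounded away from zero. Use $\alpha_i^2\le\alpha_i$,
$\psi_1(\ell_i)\le1/|z_i|$ and \eqref{eqn:mass}. The left side of \eqref{eqn:spec}, divided by $m$, is then at most
\begin{align*}
\Big(\Lambda+\frac{\mu_0}{\omega_0}\Big)e\otimes e+o(1)I.
\end{align*}
If $\Lambda>\mu_0$, then $\mu_0<\Lambda\omega_0$. So \eqref{eqn:spec} is strict for large $m$, and
Theorem~\ref{thm:exact} applies.

Let $\delta>1$. Applying (G2) in the directions $\pm f/\|f\|$, we find an unflipped sample with negative margin
and a flipped sample with positive margin. Hence, \eqref{eqn:gap} fails.

Let $\Lambda<\mu_0$. Then $\omega_0=1$, and $z_i$ is close to $-1$ for all but $o(m)$ flipped samples. The right
side in Corollary~\ref{cor:sv} is at least $(\mu_0-o(1))m$. At most $d$ samples have $z_i=1$, and all other
$\alpha_i$ are binary. By \eqref{eqn:mass}, the left side is $(\Lambda+o(1))m$. So $\eta^{S_0}$ is not optimal.

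(ii) By Lemmas~\ref{lem:ideal}(ii) and~\ref{lem:limit}, the limits satisfy $\sigma>0$ and $|\omega|<1$. For all but
$o(m)$ indices, $(\ell_i,\sigma_i)$ is close to $(1-\varepsilon_i\omega,\sigma)$. The assertion follows from
\eqref{eqn:eta}.

(iii) Suppose that binary solutions exist along a subsequence. We may assume that $f\to f_\infty\ne0$ and
$\tau\to\tau_\infty>0$. Take the trace of \eqref{eqn:spec} and keep only the indices with $0<\ell_i<2\tau$. This
gives
\begin{align*}
\sum_{i:\,|\ell_i-\tau|<\tau}\frac{\|a_i\|^2}{|\ell_i-\tau|}\le2\lambda d.
\end{align*}
Put $\ell(a)=1-\ip{f_\infty}{a}$. By Fatou's lemma for weakly convergent measures, the function
$\|a\|^2/|\ell(a)-\tau_\infty|$ is $P$-integrable over the slab $|\ell(a)-\tau_\infty|<\tau_\infty$. This is false,
because $P$ has a positive continuous density and, as $d\ge2$, the hyperplane $\ell(a)=\tau_\infty$ contains
non-zero points.
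\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We start with (iii). By Lemma~\ref{lem:limit}(i), $\|f\|$ is bounded away from zero. By (G2),
\begin{align*}
\max_iz_i\ge\|f\|\Big((1-o(1))\frac{\sqrt{2\log m}}{R_m}-1\Big)\to\infty.
\end{align*}
Theorem~\ref{thm:eta}(i) gives $\eta_{\max}=1$.

In the remaining cases, $\delta<\infty$, so $R=\infty$ and the $a_i$ are bounded. Along a subsequence as in
Lemma~\ref{lem:limit}(ii), we have
\begin{align}
\label{eqn:uniform}
z_i=\omega t_i+o(1),\qquad\sigma_i=\sigma|t_i|+o(1)
\end{align}
uniformly in $i$. Moreover, $\max_it_i\to1+\delta$ and $\min_it_i\to-(1+\delta)$. The hypothesis of (i) is
equivalent to $\omega_0(1+\delta)\le1$, and that of (ii) is equivalent to $\omega_0(1+\delta)>1$.

(ii) The convex function $V_\infty$ is continuous at $\mu_0$, and the solution there is unique. By compactness,
all solutions of \eqref{eqn:ideal} satisfy $\omega(1+\delta)>1$ when $\mu$ is close to $\mu_0$. Then
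$\max_iz_i>1$ for large $m$, and $\eta_{\max}=1$.

(i) At $\mu=\mu_0$, the average indicator of the unflipped samples tends to one. Hence, so does $\eta_{\max}$.

Let $\mu>\mu_0$. Since $|\omega|<\omega_0$, \eqref{eqn:uniform} shows that all $\ell_i$ are bounded away from
zero. The first term in \eqref{eqn:eta} is therefore bounded away from one. Put $t_*=(1-\tau_0)/2$.
\begin{itemize}
\item If $|t_i|\le t_*$, then $\ell_i>\tau$ for large $m$, because $\lim\tau\le\tau_0$. The second term in
  \eqref{eqn:eta} is then below $1/2$. If $\sigma_i=0$, Theorem~\ref{thm:eta}(iii) gives $\eta_i=0$.
\item If $|t_i|>t_*$, then $\sigma_i$ is bounded away from zero and $|\tau-\ell_i|$ is bounded. The second term is
  again bounded away from one.
\end{itemize}
This proves $\eta_{\max}\le1-c$.

If $\delta=0$, then \eqref{eqn:eta} and \eqref{eqn:uniform} show that the indicators in each group converge
uniformly to a common value, which must be $\eta_\pm$. By Lemma~\ref{lem:ideal}(i), $\eta_+>\eta_-$ for $\mu$ close
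to $\mu_0$, and $\eta_+\ge1-C(\mu-\mu_0)$. The budget is used exactly, so $(1-\mu_0)\eta_+\le1-\mu$. These are the
two stated bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\label{app:error}
\begin{proof}[Proof of {\rm(i)}]
The feasible point $f=u/\gamma$, $A=0$, $\eta_i=1$ shows that
\begin{align*}
V(\mu)\le\frac{\lambda}{2\gamma^2}+\mu_0m\Big(1+\frac1\gamma\Big)\le3\rho m.
\end{align*}
Hence, every solution has $\sigma_i^2\le\tr A\le3/\gamma^2$. If $z_i\le0$, then
\begin{align*}
q_i\ge1-(1-\eta_i)-\sigma_i\sqrt{1-\eta_i}\ge\frac12-(1-\eta_i)\Big(1+\frac{\sigma_i^2}{2}\Big).
\end{align*}
Summing over these indices gives $\mathrm{err}(f)/2\le3\rho+\mu(1+3/(2\gamma^2))\le11\rho/2$.
\end{proof}

In the next two proofs, we specify the vectors $a_i$. The labels can be arbitrary, with $x_i=y_ia_i$.

\begin{proof}[Proof of {\rm(ii)}]
Let $s=\mu_0m$, which we may assume to be positive. Let $h$ be the largest even integer not exceeding
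$\min\{s/(8\gamma),m-s\}$, and put $\beta=2\gamma h/s\le1/4$. The dataset consists of
\begin{itemize}
\item $h$ points $(\pm1/2,\,2\gamma,\,0)$, half with each sign;
\item $s$ outliers $(\pm1/2,\,-\beta,\,0)$, half with each sign;
\item $m-h-s$ points $(0,0,1)$.
\end{itemize}
The vector $u=(0,1/2,1/2)$ shows that it belongs to $\mathcal{D}(\gamma,\mu_0)$. Let $T$ index the first $n=h+s$
points. Then $\sum_{i\in T}a_i=0$.

Take a solution and put $Z=ff^T+A$. Let $\bar\eta$ be the average of $\eta_i$ over $T$, and define
\begin{align*}
\bar\sigma^2=\frac1n\sum_{i\in T}(z_i^2+\sigma_i^2)=\frac{Z_{11}}{4}+\zeta Z_{22},\qquad
\zeta=\frac{4\gamma^2h+\beta^2s}{n}<\frac14.
\end{align*}
We have $\sum_{i\in T}z_i=0$ and $\sum_{i\in T}\{(\eta_i-\bar\eta)^2+\kappa_i^2\}=n\bar\eta(1-\bar\eta)$. The
Cauchy--Schwarz inequality therefore gives
\begin{align*}
\sum_{i\in T}q_i=n\bar\eta-\sum_{i\in T}\big\{(\eta_i-\bar\eta)z_i+\kappa_i\sigma_i\big\}
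\ge n\Big(\bar\eta-\bar\sigma\sqrt{\bar\eta(1-\bar\eta)}\Big).
\end{align*}
Now replace $f$ by $(0,0,f_3)$, $A$ by $\mathrm{diag}(4\bar\sigma^2,0,A_{33})$, and $\eta_i$ by $\bar\eta$ for
$i\in T$. The new point is feasible. Its loss on $T$ is the positive part of the right side above, so the total
loss does not increase. The quantity $\|f\|^2+\tr A$ decreases by $(1-4\zeta)Z_{22}$.

Optimality thus forces $Z_{22}=0$, and hence $f_2=0$. The first $h$ points then have margins $\pm f_1/2$, and at
least $h/2$ of these are non-positive. This proves the bound.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Let $h=\lfloor(m/500)\min\{1,\mu/\gamma^2\}\rfloor$. We may assume that $h\ge1$, so that $\mu>0$. Take $m-h$ copies
of $a_+=(1/2,\gamma)$ and $h$ copies of $a_-=(-1/2,\gamma)$. The vector $u=(0,1)$ separates them with margin
$\gamma$. For a solution with multipliers $(\alpha,\tau)$, write $z_\pm$, $\ell_\pm$ and $\sigma_\pm$ for the
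values at $a_\pm$. We prove that $z_-<0$, which gives $\mathrm{err}(f)\ge h/m$. Suppose instead that $z_-\ge0$.

First, we bound $z_+$. Put $p=h/m$ and $e_1=(1,0)$. Consider $f=2e_1$ and $A=(16p/\mu)e_1e_1^T$, with indicator
$1$ at $a_+$ and $p/(p+\mu)$ at $a_-$. This point is feasible and has zero loss. Hence, every solution has
$\|f\|^2\le4+16p/\mu$, and
\begin{align*}
z_+\le z_++z_-=2\gamma f_2\le4\sqrt{\gamma^2+4p\gamma^2/\mu}\le4\sqrt{\frac1{256}+\frac1{125}}<\frac12.
\end{align*}
Thus, $\ell_+>1/2$ and $\ell_-\le1$.

Second, we show that $\sigma_+\le2\sigma_-$. Otherwise,
\begin{align*}
\tr A\ge A_{22}=\frac{\|A^{1/2}(a_++a_-)\|^2}{4\gamma^2}\ge\frac{(\sigma_+-\sigma_-)^2}{4\gamma^2}>16\sigma_+^2.
\end{align*}
Replacing $A$ by $4\sigma_+^2e_1e_1^T$ would then lower the trace without lowering $\sigma_+$ or $\sigma_-$, which
contradicts optimality.

Third, we compare the multipliers. Let $\alpha_*$ be the largest $\alpha_j$ among the copies of $a_-$. Let $T$ be
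the set of copies of $a_+$ with $\eta_i\ge1/4$. Since $\mu\le1/2$, at most $2m/3$ indices have $\eta_i<1/4$. So
$|T|\ge m/3-h\ge0.33m$. We claim that
\begin{align}
\label{eqn:alpha}
\alpha_i>0\quad\text{and}\quad\alpha_i\ge\alpha_*/32\qquad\text{for }i\in T.
\end{align}
This is clear if $\alpha_i=1$. Let $\alpha_i<1$. Then $q_i\le0$, so $\sigma_+>0$ and hence $\sigma_->0$.
Theorem~\ref{thm:eta}(ii) gives
\begin{align*}
\alpha_i=\frac{2\tau\ell_+\eta_i}{\sigma_+^2}\ge\frac{\tau}{4\sigma_+^2}\ge\frac{\tau}{16\sigma_-^2}.
\end{align*}
On the other hand, Theorem~\ref{thm:eta}(i), (ii) and $\ell_-\le1$ give $\alpha_*\le2\tau/\sigma_-^2$. This proves
\eqref{eqn:alpha}.

Let $F_\pm$ be the sum of $\alpha_i\eta_i$ over the copies of $a_\pm$. By \eqref{eqn:alpha}, $F_+>0$ and
$F_+\ge0.33m\alpha_*/128$. Also, $F_-\le m\alpha_*/500$. Hence, $F_-\le0.8F_+$. Since
$\lambda f=F_+a_++F_-a_-$ and $\gamma\le1/16$, we obtain
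\begin{align*}
\lambda z_-=\Big(\frac14+\gamma^2\Big)F_--\Big(\frac14-\gamma^2\Big)F_+\le\frac{65F_--63F_+}{256}<0.
\end{align*}
This contradicts $z_-\ge0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABH16} E.~Abbe, A.~S. Bandeira, and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1), 2016.

\bibitem{BLSS12} S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan.
Minimizing the misclassification error rate using a surrogate convex loss.
In \emph{International Conference on Machine Learning}, 2012.

\bibitem{CGH24} V.~Cepeda, A.~G\'omez, and S.~Han.
Robust support vector machines via conic optimization.
arXiv:2402.01797, 2024.

\bibitem{CY21} X.~Chen and Y.~Yang.
Cutoff for exact recovery of Gaussian mixture models.
\emph{IEEE Transactions on Information Theory}, 67(6), 2021.

\bibitem{CCGH25} S.~Choi, V.~Cepeda, A.~G\'omez, and S.~Han.
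Rank-one convexification for quadratic optimization problems with step function penalties.
arXiv:2504.16330, 2025.

\bibitem{CV95} C.~Cortes and V.~Vapnik.
Support-vector networks.
\emph{Machine Learning}, 20:273--297, 1995.

\bibitem{DYH20} H.~Ding, F.~Yang, and J.~Huang.
Defending SVMs against poisoning attacks: the hardness and DBSCAN approach.
arXiv:2006.07757, 2020.

\bibitem{KFT14} T.~Kanamori, S.~Fujiwara, and A.~Takeda.
Breakdown point of robust support vector machine.
arXiv:1409.0934, 2014.

\bibitem{LS11} P.~M. Long and R.~A. Servedio.
Learning large-margin halfspaces with more malicious noise.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{PFV22} L.~Peng, M.~Fazlyab, and R.~Vidal.
Semidefinite relaxations of truncated least-squares in robust rotation search: tight or not.
In \emph{European Conference on Computer Vision}, 2022.

\bibitem{SOSKT15} S.~Suzumura, K.~Ogawa, M.~Sugiyama, M.~Karasuyama, and I.~Takeuchi.
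Homotopy continuation approaches for robust SV classification and regression.
arXiv:1507.03229, 2015.

\bibitem{XCS06} L.~Xu, K.~Crammer, and D.~Schuurmans.
Robust support vector machine training via convex outlier ablation.
In \emph{AAAI Conference on Artificial Intelligence}, 2006.

\bibitem{YAS12} Y.~Yu, \"O.~Aslan, and D.~Schuurmans.
A polynomial-time form of robust regression.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{YYXWS10} Y.~Yu, M.~Yang, L.~Xu, M.~White, and D.~Schuurmans.
Relaxed clipping: a global training method for robust regression and classification.
In \emph{Advances in Neural Information Processing Systems}, 2010.
\end{thebibliography}

\end{document}
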